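# Unbiased Full Set Gradients from One Shuffled Pass, with Matching Memory–Variance Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch consistent set encoders can be trained on a set of $N$ elements while only $b$ elements are held in memory. Willette et al. (2023) encode the set in one pass and back-propagate through one random chunk. Their gradient is unbiased, but its variance can be of order $1/b$ however large the set is. We determine how far this can be improved without a second pass.

Suppose the set arrives in uniformly random order, and its size and loss are known in advance. We give an exactly unbiased estimator that holds two chunks and back-propagates through each element once. When the features, their Jacobians and the Lipschitz constant of the loss gradient are bounded by one, its variance is at most $(2\ln(N/b)+6)/N^2$. For an explicit encoder, *every* one-pass algorithm with comparable memory, biased or not, has mean squared error at least $(2\ln(N/b)-O(\log\log N))/N^2$ on some set.

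Both the shuffle and the smoothness matter. For $b\ge\ln N$ and suitably divisible $N$, the optimal worst-case error is $\Theta(1/b)$ in arbitrary order. In random order it is $\Theta(b^{\alpha-1}N^{-2\alpha})$ when the loss gradient is only $\alpha$-Hölder, for fixed $0\le\alpha<1$.

## 1 Introduction

Whole slide images, long documents and data streams can be too large to encode at once. A mini-batch consistent (MBC) encoder reads such a set in chunks and returns the same representation for every partition (Bruno et al., 2021). Training it is harder. To back-propagate through a chunk, one needs the gradient of the loss with respect to the pooled representation. This vector, the *cotangent*, is available only after the last chunk has been read.

The Universal MBC (UMBC) framework of Willette et al. (2023) keeps the computation graph of a random chunk and applies `StopGrad` to the rest. This gives an unbiased gradient with memory independent of the set size. However, only $b$ Jacobians contribute, so reducing the variance requires more memory. It is natural to suspect that this trade-off is forced, because the other elements are gone before the cotangent is known.

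We show that it is forced in arbitrary order, but that a shuffle removes it for smooth losses. Our estimator back-propagates through each chunk using the current guess of the cotangent. Whenever the guess changes, it spreads the correction over the chunks still to come. Its error is a martingale, so it is exactly unbiased even for nonlinear decoders.

Our contributions are as follows.

- **A one-pass estimator.** For shuffled sets with known size and loss, we obtain variance $O(\log(N/b)/N^2)$ under boundedness and smoothness assumptions, while holding two chunks (Theorems 3.2 and 3.3).
- **A lower bound with the same leading constant.** For an explicit encoder, the logarithm and its coefficient 2 are necessary, up to an additive $O(\log\log N)/N^2$. The bound restricts only the number of bits an algorithm stores (Theorem 4.2).
- **The limits of the improvement.** For $b\ge\ln N$, we prove matching bounds for rougher losses and for arbitrary order. `StopGrad` is optimal up to constants if the order is arbitrary or the loss gradient is merely bounded (Corollary 4.5).

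## 2 Related Work

**Gradients of set encoders.** DeepSets (Zaheer et al., 2017) and UMBC both pool additive statistics. Bruno et al. (2021) train on a single chunk, which gives a biased gradient. A full forward pass with a sampled backward pass is used by UMBC and, for meta-learning, by Bronskill et al. (2021). Gradient caching is exact but reads the data twice (Gao et al., 2021). Accumulating the whole Jacobian, as in real-time recurrent learning (Williams & Zipser, 1989), is exact in one pass but stores one gradient-sized vector per pooled coordinate. Multilevel randomization (Blanchet & Glynn, 2015) addresses the different goal of removing bias while reading few samples. We know of no earlier one-pass unbiased estimator whose variance decays with $N$ while it stores only a constant number of chunks and vectors.

*Table 1. Unbiased full set gradients. Variances assume the normalization in the abstract and a cotangent of norm at most one.*

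| Method | Passes | Order | Main storage | Variance |
|---|---|---|---|---|
| Gradient caching | 2 | any | one chunk | $0$ |
| Jacobian accumulation | 1 | any | full Jacobian | $0$ |
| `StopGrad` on a random subset | 1 | any | one chunk | $\le 1/b$ |
| Algorithm 1 | 1 | random | two chunks | $\le(2\ln(N/b)+6)/N^2$ |

**Guessing and correcting.** Guessed cotangents appear in synthetic gradients (Jaderberg et al., 2017) and compositional optimization (Wang et al., 2017). Our correction resembles error feedback (Seide et al., 2014) and re-solving rules that divide a remaining budget by the remaining time (Jasin & Kumar, 2012). The martingale formed by the mean of an unsampled population is classical; see Serfling (1974).

**Streaming lower bounds.** Random order is known to help with other problems, such as quantiles (Guha & McGregor, 2009). Our arbitrary-order bound is a one-way communication argument of the kind used for matrix products (Clarkson & Woodruff, 2009). We also use a standard sub-Gaussian information inequality (Russo & Zou, 2016; Barnes et al., 2020). The new step in Theorem 4.2 combines this inequality over all positions of the stream without losing the leading constant.

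## 3 Method

We first state the problem and then derive the estimator. Proofs are in Appendix A.

### 3.1 Preliminaries

Let $X$ be a set of $N$ elements, with repetitions allowed. Each element has features $z_\theta(x)\in\mathbb R^m$, where $\theta\in\mathbb R^P$. The loss is $g(\bar z)$, where a bar denotes the average over $X$. Write $J(x)=(\partial z_\theta(x)/\partial\theta)^\top$. The full set gradient is
$$G=\bar J u,\qquad u=\nabla g(\bar z).$$
Vector norms $|\cdot|$ are Euclidean. The *error* of an estimator $\hat G$ is $\mathbb E|\hat G-G|^2$.

UMBC with a supervised loss has this form. The features of $x$ are its contributions to the attention numerators and denominators. The function $g$ divides these, applies the decoder and evaluates the loss. Gradients of decoder parameters are exact once $\bar z$ is known, so we consider only $\theta$.

**Assumption 3.1.** We have $\|J(x)\|_{\rm op}\le\Gamma$ for all $x\in X$, and $\frac1N\sum_x|z_\theta(x)-\bar z|^2\le\sigma^2$. For some $\alpha\in[0,1]$, all distinct $y,y'$ in the convex hull of the features satisfy
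$$|\nabla g(y)-\nabla g(y')|\le L|y-y'|^\alpha .$$

For a fixed UMBC model with smooth components and inputs in a compact domain, this holds with $\alpha=1$ and constants independent of $N$. The case $\alpha=0$ only requires a bounded loss gradient.

The `StopGrad` estimator averages $J(x)u$ over a subset of size $b$. For a uniformly random subset, its variance is
$$V_{\rm SG}(b)=\frac{N-b}{b(N-1)}\cdot\frac1N\sum_{x\in X}|J(x)u-G|^2 .$$

### 3.2 Spreading the Cotangent

Let $N=nb$ with $n\ge3$. Cut a uniformly random ordering of $X$ into chunks $X_1,\dots,X_n$ of size $b$. Let $J_t$ be the average of $J(x)$ over $X_t$. Let $u_t$ be $\nabla g$ at the average feature of the first $t$ chunks, so that $u_n=u$.

We keep the first chunk until the end. The other chunks should receive cotangents that sum to $(n-1)u$. At each step we estimate the outstanding amount and divide it equally among the remaining chunks.

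**Algorithm 1.**

1. Read and keep $X_1$. Compute $u_1$ and set $d_1=0$.
2. For $t=2,\dots,n-1$, set
$$w_t=\frac{(n-1)u_{t-1}-d_{t-1}}{n-t+1},\qquad d_t=d_{t-1}+w_t .$$
Read $X_t$, accumulate $J_tw_t$, compute $u_t$ and discard $X_t$.
3. Read $X_n$ and compute $u$. Set $w_n=(n-1)u-d_{n-1}$ and $w_1=u$.
4. Return $\hat G=\frac1n\sum_{t=1}^nJ_tw_t$.

Each product $J_tw_t$ is one ordinary backward pass. Apart from the decoder, the algorithm stores two chunks with their computation graphs and $O(m+P)$ numbers.

**Theorem 3.2.** *Let $M_t=\frac1{n-t}\sum_{i>t}J_i$. Then*
$$\hat G-G=\frac{n-1}{n}\sum_{t=2}^{n-1}\frac{(M_{t-1}-J_t)(u-u_{t-1})}{n-t}.\tag{1}$$
*The summands are martingale differences. In particular $\mathbb E\hat G=G$ for every set, whether or not Assumption 3.1 holds.*

Although the algorithm does not know $u$, this vector does not depend on the order. It is therefore a constant in the martingale argument. This is how mini-batch consistency yields exact unbiasedness.

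### 3.3 Variance of the Estimator

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 1 satisfies*
$$\mathbb E|\hat G-G|^2\le\Gamma^2L^2\sigma^{2\alpha}\cdot
\begin{cases}\dfrac{2\ln(N/b)+6}{N^2},&\alpha=1,\\[2mm]
\dfrac{64}{1-\alpha}\,b^{\alpha-1}N^{-2\alpha},&0\le\alpha<1.\end{cases}$$

The same rule applies when backward passes are limited to the last $q$ chunks, where $1\le q<n$. Set $w_t=0$ for $t\le n-q$, and replace the factor $n-1$ by $n$ in the other cotangents.

**Corollary 3.4.** *This variant is unbiased and holds one chunk. Its variance is at most $V_{\rm SG}(qb)$ plus $9/4$ times the variance of Algorithm 1.*

## 4 Lower Bounds

**Definition 4.1.** An *$S$-bit one-pass algorithm* has at most $2^S$ states. Its state $W_t$ is an arbitrary function of $W_{t-1}$, the $t$-th element, the time $t$ and a random seed independent of the input. Its output is an arbitrary function of $W_N$ and the seed. It knows $N$ and the model, and it may be biased.

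All lower bounds use one encoder, with $m=P=K$. An element is a triple
$$x=(a,s,\xi)\in\mathbb Z_K\times\{\pm1\}^K\times\{\pm1\}^K,$$
and its features are
$$z_\theta(x)_j=\xi_j/\sqrt K+s_j\theta_{j+a},\qquad j\in\mathbb Z_K .\tag{2}$$
The features are mean-pooled, which is UMBC with uniform attention. We ask for the gradient at $\theta=0$.

The matrix $J(x)$ has the entry $s_j$ in position $(j+a,j)$ and zeros elsewhere. It is a signed permutation matrix, so we can take $\Gamma=\sigma=1$. An element occupies at most $3K$ bits. The *squared loss* $g(y)=|y|^2/2$ has $L=\alpha=1$ and gives $G=\bar J\bar z$.

### 4.1 Smooth Losses in Random Order

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $N\ge3$, $K\ge\ln^2N$ and $S\le K^2/\ln N$. For encoder (2) with the squared loss, every $S$-bit one-pass algorithm has, on some set of size $N$ presented in uniformly random order,*
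$$\mathbb E|\hat G-G|^2\ge\frac{2\ln(N/K)-2\ln\ln N-C}{N^2}.$$

The memory condition is nearly necessary, since $O(K^2\log N)$ bits suffice to store $\bar J$ and $\bar z$ exactly.

Each end of the stream contributes one logarithm. The first $t$ Jacobians fluctuate by about $\sqrt t/N$, and they leave while the cotangent is uncertain by $1/\sqrt t$. The last $r$ elements move the cotangent by $\sqrt r/N$, and they determine the action of $\bar J$ on this change only to within $1/\sqrt r$. Each scale of $t$ or $r$ therefore costs about $1/N^2$.

A direct information bound cannot detect these terms, because $G$ is much larger than they are. The proof first subtracts a Bayesian version of Algorithm 1 from the competing algorithm. It then shows that little of the remainder can be predicted from a small state.

### 4.2 Rough Losses and Arbitrary Order

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $0\le\alpha<1$, $N\ge3$, $K\mid N$, $K\ge C\ln N$ and $S\le K^2/12$. For encoder (2), there is a loss with $|\nabla g|\le1$ that satisfies Assumption 3.1 with $L=1$ and exponent $\alpha$, such that every $S$-bit one-pass algorithm has error at least $cK^{\alpha-1}N^{-2\alpha}$ on some set in uniformly random order.*

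**Theorem 4.4.** *Let $4K\mid N$ and $S\le K^2/4$. For encoder (2) with the squared loss, every $S$-bit one-pass algorithm has error at least $1/(32K)$ on some ordered stream of length $N$.*

### 4.3 The Optimal Trade-off

On these models, Algorithm 1 and `StopGrad` have exactly unbiased implementations with $C_0K(b+\ln N)$ bits, for an absolute constant $C_0\ge1$ (Appendix A.6). The upper and lower bounds therefore apply to the same class of algorithms.

**Corollary 4.5.** *Consider the least worst-case error of an $S$-bit one-pass algorithm for encoder (2).*

1. *Let $b\mid N$, $N\ge\max(3b,16)$, $K=\lceil2C_0b\ln^2N\rceil$ and $C_0K(b+\ln N)\le S\le K^2/\ln N$. For the squared loss in random order, this error is*
$$\frac{2\ln(N/b)\pm O(\ln\ln N)}{N^2}.$$
2. *Let $b\ge\ln N$ and $K=C_1b$, for a sufficiently large absolute integer $C_1$. Let $4K\mid N$ and $S=K^2/12$. For the loss of Theorem 4.3 in random order, the error is $\Theta_\alpha(b^{\alpha-1}N^{-2\alpha})$. For the squared loss in arbitrary order, it is $\Theta(1/b)$.*

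*Algorithm 1 attains the random-order rates, and `StopGrad` attains the arbitrary-order rate.*

## 5 Limitations and Future Work

Algorithm 1 needs a uniform shuffle, and it needs the set size and label before the pass starts. It differentiates the decoder once per chunk and back-propagates through every element, so it does more computation than `StopGrad`. When reading the set twice is cheap, gradient caching remains preferable.

The constant $L$ can be large for sharply peaked attention, and ReLU decoders are in general covered only by $\alpha=0$. The lower bounds concern a constructed encoder whose width grows with $b$, so particular architectures may be easier. We have run no experiments. The additive $\log\log N$ gap remains open.

## 6 Conclusion

One shuffled pass gives an unbiased full set gradient with variance $O(\log(N/b)/N^2)$ for bounded, smooth models, using two chunks of memory. An explicit encoder shows that this rate and its leading constant are optimal in the worst case, up to the stated $\log\log N$ term. Without the shuffle or the smoothness, the $1/b$ variance of UMBC training is optimal up to constants in the range of Corollary 4.5.

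## A Proofs

### A.1 Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

**Unbiasedness.** For $1\le t<n$, define
$$Q_t=\sum_{i=2}^tJ_iw_i+M_t\big((n-1)u-d_t\big).$$
Then $Q_1=\sum_{i\ge2}J_iu$ and $Q_{n-1}=\sum_{i\ge2}J_iw_i$. Hence $n(\hat G-G)=Q_{n-1}-Q_1$.

For $2\le t<n$, put $v_t=u-u_{t-1}$. The definition of $w_t$ gives
$$\begin{aligned}(n-1)u-d_{t-1}&=(n-1)v_t+(n-t+1)w_t,\\ (n-1)u-d_t&=(n-1)v_t+(n-t)w_t .\end{aligned}$$
Since $J_t+(n-t)M_t=(n-t+1)M_{t-1}$, the terms containing $w_t$ cancel:
$$Q_t-Q_{t-1}=(n-1)(M_t-M_{t-1})v_t=\frac{n-1}{n-t}(M_{t-1}-J_t)v_t .$$
Summing proves (1).

Given $X_1,\dots,X_{t-1}$, both $v_t$ and $M_{t-1}$ are fixed, and $X_t$ is a uniform $b$-subset of the remaining elements. Thus $J_t$ has conditional mean $M_{t-1}$. This proves Theorem 3.2.

**Variance.** The mean of $k$ samples drawn without replacement from $R$ vectors has variance $\frac{R-k}{k(R-1)}$ times the population variance. Write $i=t-1$ and $r=n-t$, so that $i,r\ge1$ and $i+r=n-1$. This formula and Jensen's inequality give
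$$\mathbb E\big[|(M_{t-1}-J_t)v_t|^2\,\big|\,X_1,\dots,X_{t-1}\big]\le\frac{r\,\Gamma^2|v_t|^2}{(r+1)b-1}\le\frac{\Gamma^2|v_t|^2}{b},$$
$$\mathbb E|v_t|^2\le L^2\left(\frac{\sigma^2(r+1)}{i(N-1)}\right)^\alpha .$$
The summands of (1) are orthogonal, so
$$\mathbb E|\hat G-G|^2\le\frac{\Gamma^2L^2\sigma^{2\alpha}(n-1)^2}{n^2b(N-1)^\alpha}\sum_{i+r=n-1}\frac{(r+1)^\alpha}{r^2i^\alpha}.\tag{3}$$

Let $\alpha=1$ and $h=\sum_{i=1}^{n-2}1/i$. Using $\frac1{ir}=\frac1{n-1}(\frac1i+\frac1r)$, the sum in (3) equals
$$\frac1{n-1}\Big(2h+\frac{2h}{n-1}+\sum_r r^{-2}\Big)\le\frac{2\ln n+6}{n-1}.$$
The first bound follows because $\frac{n-1}{n^2b(N-1)}=\frac{N-b}{N^2(N-1)}\le N^{-2}$.

Let $\alpha<1$ and $k=\min(i,r)$. Then $1/(ir)\le4/(nk)$, so
$$\frac{(r+1)^\alpha}{r^2i^\alpha}\le2^\alpha r^{2\alpha-2}(ir)^{-\alpha}\le(8/n)^\alpha k^{\alpha-2}.$$
Each $k$ occurs at most twice, and $\sum_{k\ge1}k^{\alpha-2}\le2/(1-\alpha)$. Substituting in (3) and using $N-1\ge N/2$ proves Theorem 3.3.

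**Limited backward passes.** For the variant, the same telescoping shows that the output is
$$M_{n-q}u+\sum_{t=n-q+1}^{n-1}\frac{(M_{t-1}-J_t)v_t}{n-t}.$$
The first term is the `StopGrad` estimator on a uniform subset of size $qb$. It is determined by the first $n-q$ chunks, so it is uncorrelated with the sum. The summands are among those of (1), multiplied by $n/(n-1)\le3/2$. This proves Corollary 3.4. ∎

### A.2 Two Standard Lemmas

Call a centered variable $Y$ *$\rho$-sub-Gaussian* if $\mathbb Ee^{vY}\le e^{\rho v^2/2}$ for all real $v$.

**Lemma A.1.** *Let the vector $D$ have independent, centered, $\rho$-sub-Gaussian coordinates, and let $W$ take at most $2^S$ values. Then $\mathbb E|\mathbb E[D\mid W]|^2\le2\rho S\ln2$.*

*Proof.* Assume $\rho>0$. Let $\pi_w=\Pr(W=w)>0$ and $m_w=\mathbb E[D\mid W=w]$. Jensen's inequality gives
$$\pi_we^{\langle v,m_w\rangle}\le\mathbb Ee^{\langle v,D\rangle}\le e^{\rho|v|^2/2}.$$
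Taking $v=m_w/\rho$ yields $|m_w|^2\le2\rho\ln(1/\pi_w)$. Average over $w$ and bound the entropy by $S\ln2$. ∎

A *Pólya sequence of weight $\beta>0$* is a sequence of signs $\epsilon_1,\epsilon_2,\dots$ with
$$\mathbb E[\epsilon_{i+1}\mid\epsilon_1,\dots,\epsilon_i]=\mu_i:=\frac{\epsilon_1+\dots+\epsilon_i}{i+\beta}.$$
Equivalently, one draws the probability of $+1$ from $\mathrm{Beta}(\beta/2,\beta/2)$ and then draws the signs independently. In particular, the sequence is exchangeable.

**Lemma A.2.** *For $i\le j$, let $v=\frac1{i+\beta}-\frac1{j+\beta}$. Given the first $i$ signs, $\mu_j-\mu_i$ is centered and $v$-sub-Gaussian. Its unconditional variance is $\frac\beta{\beta+1}v$.*

*Proof.* The increments $\mu_k-\mu_{k-1}=(\epsilon_k-\mu_{k-1})/(k+\beta)$ are martingale differences. By Hoeffding's lemma they are conditionally $(k+\beta)^{-2}$-sub-Gaussian. These parameters sum to at most $v$ over $i<k\le j$.

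By exchangeability, distinct signs have product of mean $1/(1+\beta)$. Hence $\mathbb E\mu_i^2=\frac{i}{(1+\beta)(i+\beta)}$, and the variance is $\mathbb E\mu_j^2-\mathbb E\mu_i^2$. ∎

In the next three proofs we bound the average error over a random input. We may therefore fix the seed and assume that the algorithm is deterministic. If the input is exchangeable, it is a uniformly random ordering of a random set, so the bound holds for some fixed set in random order.

### A.3 Proof of Theorem 4.2

Put $\ell=\ln N$ and $\lambda=K\ell\ge2$. We may assume $\lambda\le N$, since otherwise the claimed bound is negative.

**Step 1: the input.** Draw the shifts $a_1,\dots,a_N$ independently and uniformly. For each pair $(a,j)$, let the signs $s_{t,j}$ at the times with $a_t=a$ follow a Pólya sequence of weight $\ell$. For each $j$, let $(\xi_{t,j})_t$ follow a Pólya sequence of weight $\lambda$. These sequences are independent of each other and of the shifts.

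Given the Beta variables, the elements $x_t$ are i.i.d., so the stream is exchangeable. Write $\mathbf a,\mathbf s,\boldsymbol\xi$ for the three full sequences. Note that $\boldsymbol\xi$ is independent of $(\mathbf a,\mathbf s)$.

**Step 2: splitting the gradient.** Let $\mu_t=(\xi_1+\dots+\xi_t)/(t+\lambda)$, and define
$$\delta_t=\mathbb E[\bar z\mid\xi_{\le t}]-\mathbb E[\bar z\mid\xi_{<t}]=\frac{N+\lambda}{N\sqrt K}(\mu_t-\mu_{t-1}),$$
$$\hat J_t=\mathbb E[\bar J\mid\mathbf a,s_{\ge t}],\qquad D_t=\bar J-\hat J_t .$$
Since $\sum_t\delta_t=\bar z$, we have $G=G^*+H$, where
$$G^*=\sum_t\hat J_t\delta_t,\qquad H=\sum_tD_t\delta_t .$$

Let $p_{t,a}$ count the times $i<t$ with $a_i=a$, and let $q_{t,a}$ count those with $i\ge t$. Entry $(j+a,j)$ of $N\bar J$ is the sum of the signs in sequence $(a,j)$. By exchangeability, we can reveal these signs backwards in time. Lemma A.2 then gives
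$$\hat J_t=\frac1N\sum_{i\ge t}\gamma_{t,i}J(x_i),\qquad\gamma_{t,i}=\frac{p_{t,a_i}+q_{t,a_i}+\ell}{q_{t,a_i}+\ell}\le N.\tag{4}$$
Given $(\mathbf a,s_{\ge t})$, the entries of $ND_t$ are independent and centered. Entry $(j+a,j)$ is $\rho_{t,a}$-sub-Gaussian, where, omitting the subscripts on $p$ and $q$,
$$\rho_{t,a}=(p+q+\ell)^2\Big(\frac1{q+\ell}-\frac1{p+q+\ell}\Big)=p+\frac{p^2}{q+\ell}.\tag{5}$$
Given $\mathbf a$ alone, its variance is $\kappa\rho_{t,a}$, with $\kappa=\ell/(\ell+1)$.

**Step 3: subtracting $G^*$ costs little memory.** By (4),
$$G^*=\sum_iJ(x_i)w_i^*,\qquad w_i^*=\frac1N\sum_{t\le i}\gamma_{t,i}\delta_t .$$
The vector $w_i^*$ depends only on $(\mathbf a,\xi_{\le i})$. The coordinates of $\delta_t$ have magnitude at most $2/\sqrt K$, so those of $w_i^*$ have magnitude at most $2N/\sqrt K$.

Round each coordinate toward zero to a multiple of $N^{-3}/\sqrt K$, obtaining $\tilde w_i$. Let $T_t=\sum_{i\le t}J(x_i)\tilde w_i$. Since the $J(x_i)$ are signed permutations, $T_t$ takes at most $(4N^5+1)^K\le2^{10K\ell}$ values, and
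$$|T_N-G^*|\le N^{-2}.\tag{6}$$

Let $W_t'=(W_{t-1},T_{t-1})$. This is a function of $(\mathbf a,s_{<t},\xi_{<t})$ with at most $2^{S'}$ values, where
$$S'=S+10K\ell\le11K^2/\ell .$$
Put $Y=\hat G-T_N$. For every $t$, the vector $Y$ is a function of $(W_t',\mathbf a,s_{\ge t},\boldsymbol\xi)$.

**Step 4: combining all positions.** Define
$$B_t=\mathbb E[D_t\mid W_t',\mathbf a,s_{\ge t},\boldsymbol\xi],\qquad H'=\sum_tB_t\delta_t .$$
The conditioning determines both $Y$ and $\delta_t$. Hence $\mathbb E\langle Y,D_t\delta_t\rangle=\mathbb E\langle Y,B_t\delta_t\rangle$ for every $t$, and
$$\mathbb E|Y-H|^2=\mathbb E|Y|^2-2\mathbb E\langle Y,H'\rangle+\mathbb E|H|^2\ge\mathbb E|H|^2-\mathbb E|H'|^2.\tag{7}$$

The matrix $D_t$ depends only on $(\mathbf a,\mathbf s)$, which is independent of $\boldsymbol\xi$. Also, $W'_t$ involves $\boldsymbol\xi$ only through $\xi_{<t}$. Therefore $B_t$ is a function of $(\mathbf a,\mathbf s,\xi_{<t})$. Given these variables, $\delta_t$ has independent centered coordinates. Thus the summands of $H'$ are orthogonal, as are those of $H$.

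For the remaining estimates, put
$$\tau_t=t+\lambda,\qquad\tau_t'=N+1-t+\lambda,\qquad\Lambda=\tau_t+\tau_t',\qquad h=\sum_{t=1}^N\frac1{\tau_t}.$$
Then $\sum_t\Lambda/(\tau_t\tau'_t)=2h$ and $\ln\frac N{2\lambda}\le h\le\min(\ell,N/\lambda)$.

**Step 5: $H$ is large.** The function in (5) is jointly convex in $(p,q)$. The counts have means $\bar p=(t-1)/K$ and $\bar q=(N+1-t)/K$. Jensen's inequality gives
$$\mathbb E\|D_t\|_F^2=\frac{\kappa K}{N^2}\sum_a\mathbb E\rho_{t,a}\ge\frac{\kappa K(t-1)(N+\lambda)}{N^2\tau_t'}.$$
The vector $\delta_t$ is independent of $D_t$. By Lemma A.2, its coordinates are independent and centered, with variance at least $\kappa/(K\tau_t^2)$. Consequently,
$$N^2\mathbb E|H|^2\ge\kappa^2\sum_t\Big(1-\frac{\lambda+1}{\tau_t}\Big)\Big(1-\frac{\lambda+1}{\Lambda}\Big)\Big(\frac1{\tau_t}+\frac1{\tau_t'}\Big).$$
The product of the first two brackets lies between $1-4\lambda/\tau_t$ and $1$. Moreover,
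$$\sum_t\frac1{\tau_t}\Big(\frac1{\tau_t}+\frac1{\tau_t'}\Big)\le\frac1\lambda+\frac{2h}\Lambda\le\frac3\lambda .$$
So the sum of the triple products lies between $2h-12$ and $2h$. Since $\kappa^2\ge1-2/\ell$ and $h\le\ell$,
$$N^2\mathbb E|H|^2\ge2h-16.\tag{8}$$

**Step 6: $H'$ is small.** Fix $t$. The binomial counts satisfy $\mathbb Ee^p\le e^{2\bar p}$ and $\mathbb Ee^{-q}\le e^{-\bar q/2}$. Hence, except with probability $2KN^{-4}$, every shift has
$$p\le2\bar p+4\ell,\qquad q\ge\bar q/2-4\ell .$$
On this event $p\le4\tau_t/K$ and $q+\ell\ge(q+5\ell)/5\ge\tau_t'/(10K)$. By (5), $\rho_{t,a}\le160\,\tau_t\Lambda/(K\tau_t')$.

We always have $\rho_{t,a}\le2N^2$, so the exceptional event contributes at most $4K/N^2\le2$ to the expectation. As $\tau_t\Lambda/(K\tau'_t)\ge1$,
$$\mathbb E\max_a\rho_{t,a}\le\frac{162\,\tau_t\Lambda}{K\tau_t'}.$$
Apply Lemma A.1 conditionally on $(\mathbf a,s_{\ge t},\boldsymbol\xi)$ and then average:
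$$N^2\mathbb E\|B_t\|_F^2\le2S'\ln2\cdot\mathbb E\max_a\rho_{t,a}\le\frac{225\,S'\tau_t\Lambda}{K\tau_t'}.$$
Given $(\mathbf a,\mathbf s,\xi_{<t})$, each coordinate of $\delta_t$ has variance at most $4/(K\tau_t^2)$, because $\lambda\le N$. Orthogonality now yields
$$N^2\mathbb E|H'|^2\le\frac{900S'}{K^2}\sum_t\frac\Lambda{\tau_t\tau_t'}=\frac{1800S'h}{K^2}=O(1).\tag{9}$$

**Step 7: conclusion.** By (7)–(9), $N^2\mathbb E|Y-H|^2\ge2h-O(1)$. By (6), $\hat G-G$ differs from $Y-H$ by at most $N^{-2}$. The triangle inequality in $L^2$, together with $\sqrt{2h}\le N$, gives
$$N^2\mathbb E|\hat G-G|^2\ge2h-O(1)\ge2\ln(N/K)-2\ln\ln N-O(1).\qquad∎$$

### A.4 Proof of Theorem 4.3

Take $C\ge120$. Let $r=\lfloor K/2\rfloor$ and $\varepsilon=\sqrt r/N$, and define
$$g(y)=-\frac{\varepsilon^{1+\alpha}}{2K}\sum_j\cos\frac{\sqrt K\,y_j}\varepsilon .$$
Its gradient has norm at most $\varepsilon^\alpha/2$ and is $\varepsilon^{\alpha-1}$-Lipschitz. Since $\min(\varepsilon^\alpha,\varepsilon^{\alpha-1}d)\le d^\alpha$ for $d>0$, Assumption 3.1 holds with $L=1$.

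Let $Z$ be a uniform $K\times K$ sign matrix, with cyclic diagonals $s^a_j=Z_{j+a,j}$. Arrange $N/K$ copies of each shift in uniformly random order. Put $s_t=s^{a_t}$, and draw the $\xi_t$ independently and uniformly. This stream is exchangeable, and $\bar J=Z/K$.

Condition on all shifts, on $\xi_1,\dots,\xi_{N-r}$, and on the diagonals used by the last $r$ elements. Let $Z'$ be $Z$ with those diagonals set to zero. It contains at least $K^2/2$ independent uniform signs. The cotangent has coordinates
$$u_j=\frac{\varepsilon^\alpha}{2\sqrt K}\sin(\varphi_j+\zeta_j),$$
where the $\varphi_j$ are fixed and the $\zeta_j=r^{-1/2}\sum_{t>N-r}\xi_{t,j}$ are independent.

By symmetry, $\sin\zeta_j$ and $\cos\zeta_j$ are uncorrelated. Hence
$$\operatorname{Var}\sin(\varphi_j+\zeta_j)\ge\min(\operatorname{Var}\sin\zeta_j,\operatorname{Var}\cos\zeta_j)\ge c_0$$
for an absolute $c_0>0$. Indeed, both variances are positive for every $r\ge2$, and they have positive limits by the central limit theorem.

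Let $u^\circ$ be the conditional mean of $u$, and put $\delta=u-u^\circ$. Round $u^\circ$ toward zero to $\tilde u\in N^{-2}K^{-1/2}\mathbb Z^K$. The pair $W'=(W_{N-r},Z'\tilde u)$ needs at most $S+10K\ln N\le K^2/6$ bits. The vector
$$Y=\hat G-(Z-Z')u/K-Z'\tilde u/K$$
is a function of $W'$ and $\xi_{>N-r}$, and $\xi_{>N-r}$ is independent of $(Z',W')$. Conditional expectation minimizes squared error, so Lemma A.1 gives
$$\begin{aligned}\mathbb E|Y-Z'\delta/K|^2&\ge\frac{c_0\varepsilon^{2\alpha}}{4K^3}\,\mathbb E\|Z'-\mathbb E[Z'\mid W']\|_F^2\\&\ge\frac{c_0\varepsilon^{2\alpha}}{4K}\Big(\frac12-\frac{\ln2}3\Big)\ge\frac{c_0}{48}K^{\alpha-1}N^{-2\alpha}.\end{aligned}$$
Finally, $\hat G-G$ differs from $Y-Z'\delta/K$ by at most $|u^\circ-\tilde u|\le N^{-2}$. Since $K^{\alpha-1}N^{-2\alpha}\ge N^{-2}$ and $N\ge C$, this changes the bound by at most a constant factor when $C$ is large. ∎

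### A.5 Proof of Theorem 4.4

Take $Z$ and $s^a$ as in Appendix A.4, and an independent uniform sign vector $\xi$. The first half of the stream contains $N/(4K)$ copies of each of $(a,s^a,\mathbf1)$ and $(a,s^a,-\mathbf1)$, for every $a$. The second half contains $N/4$ copies of each of $(0,\mathbf1,\xi)$ and $(0,-\mathbf1,\xi)$.

Then $\bar J=Z/(2K)$ and $\bar z=\xi/(2\sqrt K)$. The output is a function of $W_{N/2}$ and $\xi$, and $\xi$ is independent of $(Z,W_{N/2})$. By Lemma A.1,
$$\mathbb E|\hat G-G|^2\ge\frac{\mathbb E\|Z-\mathbb E[Z\mid W_{N/2}]\|_F^2}{16K^3}\ge\frac{K^2-2S\ln2}{16K^3}\ge\frac1{32K}.\qquad∎$$

### A.6 Finite Precision and Proof of Corollary 4.5

For encoder (2), two chunks take $O(bK)$ bits. The running sum of the $\xi_t$ takes $O(K\log N)$ bits and determines $u_t$ exactly. This suffices for `StopGrad`, which chooses its $b$ positions from the seed.

In Algorithm 1, round each $w_t$ at random and without bias to the grid $N^{-2}K^{-1/2}\mathbb Z^K$. Update $d_t$ with the rounded value. The rounding errors $\eta_t$ satisfy $|\eta_t|\le N^{-2}$ and have mean zero given the order.

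In Appendix A.1, the increment $Q_t-Q_{t-1}$ gains the term $(J_t-M_t)\eta_t$. The first and last chunks contribute $J_1\eta_1+J_n\eta_n$. After division by $n$, the output remains unbiased and moves by at most $2N^{-2}$.

For both losses, the coordinates of $u_t$ have magnitude at most $K^{-1/2}$. Up to $\eta_t$, the vector $d_t$ is a convex combination of $d_{t-1}$ and $(n-1)u_{t-1}$. Hence $d_t$, $w_t$ and the accumulator $\sum_t\sum_{x\in X_t}J(x)w_t$ are grid vectors with coordinates of magnitude at most $N^{O(1)}K^{-1/2}$. They take $O(K\log N)$ bits. The total is at most $C_0K(b+\ln N)$.

Part 1 of the corollary now follows from Theorems 3.3 and 4.2, since $\ln K=\ln b+O(\ln\ln N)$. In part 2, $C_0K(b+\ln N)\le K^2/12$ once $C_1\ge24C_0$. The upper bounds are Theorem 3.3 and $V_{\rm SG}(b)\le1/b$, and the lower bounds are Theorems 4.3 and 4.4. ∎
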